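# On the separation of nonlinear source mixtures by principal component analysis alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) of a wide random nonlinear mixture recovers the hidden sources up to a rotation. This rotation has been treated as arbitrary and removed by independent component analysis (ICA). We determine the rotation and show that, for sufficiently wide mixtures, PCA can separate the sources unaided, although they all have the same variance. Our first theorem identifies the rotation as the eigenbasis of a diagonal matrix, set by the source kurtoses, plus a Gaussian random matrix, set by the width. Our second theorem gives the limiting correlation between a source and its best principal component, and bounds the number of separable sources for all source distributions. Together they yield a sharp law: separating \(n\) of \(d\) sources by PCA alone takes a width of order \(d^2(d+n^2)\). The first source emerges at width \(d^3\), through a phase transition with an explicit constant, and complete separation occurs at width \(d^4\). The effect is absent for linear mixtures and for identically distributed sources.

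## Introduction

Blind source separation (BSS) is usually divided into two stages. PCA finds the subspace that carries the sources, and ICA finds their axes within it [1]. The second stage is considered necessary because a covariance cannot distinguish uncorrelated sources of equal variance from a rotation of them.

Isomura and Toyoizumi [2] showed that this cascade also works for nonlinear mixtures. If \(d\) sources pass through a random two-layer network of width \(N\gg d\gg1\), the normalized major principal components satisfy \(u\approx Qs\) for an orthogonal matrix \(Q\). Their analysis leaves \(Q\) unspecified. However, PCA returns a definite basis. Which rotation does it choose, and does that choice carry information about the sources?

Related work suggests that it might. Cardoso's fourth-order blind identification (FOBI) separates a whitened linear mixture by diagonalizing a covariance weighted by the squared norm [3]. Singer obtained independent components as eigenvectors of a graph Laplacian [4]. In both methods, the analyst constructs a suitable nonlinear statistic. For random features, the major eigenspace is known to approximate a space of low-degree polynomials [5], and fourth moments can affect isolated eigenvalues [6]. To our knowledge, the eigenvectors inside the nearly degenerate linear eigenspace have not been related to individual sources. Doing so requires resolving relative eigenvalue gaps as small as \(d^{-2}\).

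Here, we obtain this resolution. We first show that the mixing nonlinearity itself supplies Cardoso's weighting. We then show that finite width acts as a Gaussian perturbation, and determine when the weighting prevails.

## Results

### The rotation left by PCA

Following [2], let the sensory inputs be
\[
x=Bf(As+a),\qquad A\in\mathbb R^{N_f\times d},\quad B\in\mathbb R^{N_x\times N_f}, \tag{1}
\]
where \(d\) is the number of sources. We make four assumptions throughout.

1. The sources are independent and symmetric, with unit variance. Their distributions may differ, and each moment is bounded uniformly in \(i\) and \(d\).
2. The function \(f\) is fixed, odd, measurable, and of polynomial growth, and \(\overline{f'}\ne0\). Here \(\overline{f^{(n)}}\) is the mean of \(f(\xi)\mathrm{He}_n(\xi)\) for a unit Gaussian \(\xi\), with \(\mathrm{He}_n\) the Hermite polynomial. No smoothness is needed.
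3. The elements of \(A\) and \(a\) independently follow \(\mathcal N[0,1/d]\). The nonzero matrix \(B\) is deterministic, with \(\|B\|^2\le C\operatorname{tr}(B^TB)/N_f\).
4. We let \(d\to\infty\) with \(d^{1+\varepsilon_0}\le N_f\le d^{1/\varepsilon_0}\), for an arbitrary fixed \(\varepsilon_0>0\).

We write \(\mathrm E[\bullet]\) for the average over sources and \(\langle\bullet\rangle\) for the average over weights. Probabilities refer to the weights. Define
\[
\kappa_i\equiv\mathrm E[s_i^4]-3,\quad \tau_i\equiv\mathrm E[s_i^6],\quad \gamma\equiv\frac{\overline{f'''}}{\overline{f'}},\quad G\equiv\frac{B^TB}{\operatorname{tr}(B^TB)},\quad N\equiv\frac1{\operatorname{tr}G^2}.
\]
For example, \(\gamma=2\) for \(f(v)=v^3\), and \(\gamma=-1\) for \(f(v)=\operatorname{sign}(v)\). We call \(N\) the width. It has the order of \(N_f\), and equals \(N_f\) if \(B^TB=I\). An independent Gaussian \(B\) with \(N_x\ge N_f\) is covered by conditioning.

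Let \(\Lambda\) and \(P\) contain the \(d\) major eigenvalues and eigenvectors of \(\mathrm{Cov}[x]\). The outputs of PCA are \(u\equiv\Lambda^{-1/2}P^T(x-\mathrm E[x])\). We score the recovery of source \(i\) by
\[
\rho_i\equiv\max_{k\le d}\mathrm E[u_ks_i]^2 .
\]
Thus, \(\rho_i\to1\) means that a single principal component converges to \(\pm s_i\).

### Nonlinear mixing sorts the sources by kurtosis

We begin with the intuition. The linear response of a basis function has a gain that depends on the total source power \(r\approx|s|^2/d\). The squared gain is approximately proportional to \(1+\gamma(r-1)\). PCA should therefore diagonalize
\[
\mathrm E\big[(1+\gamma(r-1))ss^T\big]=\text{const}\cdot I+\frac\gamma d\operatorname{diag}(\kappa_i),
\]
which is the FOBI matrix up to shift and scale.

To make this precise, set \(s_0\equiv1\) and \(\tilde s\equiv(s_0,\dots,s_d)^T\). For a unit Gaussian vector \(w\in\mathbb R^{d+1}\), define
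\[
\phi_w(s)\equiv\frac{\sqrt d}{\overline{f'}}\Big(f(w^T\tilde s/\sqrt d)-\mathrm E\big[f(w^T\tilde s/\sqrt d)\big]\Big).
\]
This lies in the Hilbert space \(\mathcal H\) of zero-mean functions of \(s\), with inner product \((\phi,\psi)\equiv\mathrm E[\phi\psi]\). The rows \(w_j\) of \(\sqrt d\,(a,A)\) give independent copies \(\phi_j\). The outputs \(u_k\) are exactly the major unit eigenfunctions of
\[
T\equiv\sum_{j,l}G_{jl}\,\phi_j\otimes\phi_l ,
\]
with eigenvalue matrix \(\hat\Lambda\equiv d\Lambda/(\overline{f'}^2\operatorname{tr}B^TB)\). Because \(\phi_{-w}=-\phi_w\), the mean of \(T\) is \(K\equiv\langle\phi_w\otimes\phi_w\rangle\).

**Lemma 1 (kurtosis splitting)** *For large \(d\), exactly \(d\) eigenvalues \(\lambda_i\) of \(K\) exceed \(1/4\). Their unit eigenfunctions \(\psi_i\) can be chosen odd in \(s_i\) and even in the other sources, with \(\|\psi_i-s_i\|=O(d^{-1/2})\). Moreover, \(\lambda_i=1+O(1/d)\) and*
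\[
\lambda_i-\lambda_k=\frac{\gamma(\kappa_i-\kappa_k)}d+O\Big(\frac{|\kappa_i-\kappa_k|+|\tau_i-\tau_k|}{d^2}+d^{-5/2}\Big). \tag{2}
\]

### Rotation theorem

At finite width, this splitting competes with the randomness of the weights. A GOE matrix is a symmetric matrix with independent centered Gaussian elements, of variance 1 above the diagonal and 2 on it.

**Theorem 1 (asymptotic rotation)** *There are an orthogonal matrix \(Q\) and, on an extension of the probability space, a \(d\times d\) GOE matrix \(X\) such that \(\|\mathrm{Cov}[u-Qs]\|\to0\) in probability and*
\[
Q^T\hat\Lambda Q=\operatorname{diag}(\lambda_i)+\frac{X+\mathcal E}{\sqrt N},\qquad \|\mathcal E\|=O_P\Big(1+\sqrt{d^3/N}\Big). \tag{3}
\]

The rows of \(Q\) are the eigenvectors of the right-hand side. When \(N\gtrsim d^3\), the operator norm of the entire error \(\mathcal E\) is comparable to a single element of \(X\). This accuracy gives access to individual eigenvectors.

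### Separating the sources without ICA

Define the leakage of source \(i\) by
\[
L_i\equiv\frac1N\sum_{k\ne i}\frac1{(\lambda_i-\lambda_k)^2}.
\]

**Theorem 2 (separation by PCA)** *The following statements hold, with limits in probability.*

*(a) For any sequence \(i=i(d)\) with \(N\min_{k\ne i}(\lambda_i-\lambda_k)^2\to\infty\), we have \(\rho_i-(1-L_i)_+\to0\).*

*(b) If \(N\ll d^3\), then \(\max_i\rho_i\to0\). The same holds at every width if the sources are identically distributed or \(f\) is linear.*

*(c) For each \(\varepsilon>0\), the number of sources with \(\rho_i\ge\varepsilon\) is \(O_P(\sqrt N/d)\).*

Combining this with Lemma 1 gives explicit thresholds.

**Corollary (sharp widths)** *Suppose \(\gamma\ne0\), and let \(1\le n=n(d)\le d\).*

*(a) If \(\min_{k\ne i}|\kappa_i-\kappa_k|\gg d^{-1/2}\), then at every width*
\[
\rho_i=\Big(1-\frac{d^2}{\gamma^2N}\sum_{k\ne i}\frac1{(\kappa_i-\kappa_k)^2}\Big)_++o_P(1). \tag{4}
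\]

*(b) Suppose that, for constants \(c,C>0\), all \(i\le n\), and all \(k\),*
\[
|\kappa_i-\kappa_k|\ge c\min(1,|i-k|/n),\qquad|\tau_i-\tau_k|\le C|\kappa_i-\kappa_k|. \tag{5}
\]
*If \(N\gg d^2(d+n^2)\), then \(\min_{i\le n}\langle\rho_i\rangle\to1\). For \(n=d\), some signed permutation matrix \(\Pi\) satisfies \(\mathrm E[|u-\Pi s|^2]/d\to0\) in probability.*

*(c) If \(N\ll d^2(d+n^2)\), then for any source distributions and any \(\varepsilon>0\), fewer than \(n\) sources have \(\rho_i\ge\varepsilon\), with probability tending to one.*

Condition (5) holds, for example, if source \(k\) follows a mixture of the unit-variance uniform and Laplace distributions, with weight \(\min(1,k/(2n))\) on the latter. Hence, (b) and (c) match for every \(n\), without logarithmic factors.

If one source differs in kurtosis by \(\Delta\) from all the others, (4) places its transition at \(N=d^3/(\gamma\Delta)^2\). For one Laplace source among uniform sources and \(f(v)=v^3\), this is \(N\approx d^3/71\). All proofs are given in Methods.

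## Discussion

In this study, we determined the rotation left open by asymptotic linearization [2]. For \(d\ll N\ll d^3\), PCA finds the source subspace but no individual source. Beyond \(d^3\), it can isolate a number of sources that grows as \(\sqrt N/d\), until all are separated beyond \(d^4\). The coefficient \(\gamma\) responsible for this also sets the residual error \(\gamma^2/(2d)\) in the journal version of [2]. The distortion that limits the accuracy of linearization therefore also marks the source axes.

Equation (3) connects BSS to known random matrix phenomena. The transition in (4) is of Baik–Ben Arous–Péché type [7], and overlaps of the form \(1-L_i\) are known for macroscopically separated spikes [8]. A diagonal matrix plus a GOE matrix is the Rosenzweig–Porter model [9,10]. For evenly spread kurtoses, \(d^3\) and \(d^4\) correspond to its ergodic and localization thresholds. Our proof of Theorem 2 uses the subordination method of this literature, which goes back to Pastur [11], in a form that tolerates the error \(\mathcal E\). Gaussian approximation of Wishart matrices is also established [12]. Our contribution is the reduction of the nonlinear mixture to this model and the resulting separation law.

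The results concern the population covariance and use equal source variances and isotropic weights. Unequal variances would add their own splitting. ICA remains far more economical, since the cascade needs only \(N\gg d\). However, the results show that an alignment of principal components with independent sources need not reflect unequal source strengths or a learning rule that seeks independence. A wide random nonlinearity can produce it.

## Methods

### Conventions and standard inequalities

We write \(\sigma\equiv N^{-1/2}\), so that \(\operatorname{tr}G^2=\sigma^2\) and \(\|G\|\lesssim1/N\). The symbol \(\|\bullet\|_p\) denotes the \(L^p\) norm over the weights, and \(O_{L^p}\) denotes a bound in that norm. Constants may depend on \(p\ge2\). We use the following inequalities.

- **Hypercontractivity and the Poincaré inequality.** A polynomial \(F\) of degree \(m\) in unit Gaussians satisfies \(\|F\|_p\le(p-1)^{m/2}\|F\|_2\). A smooth \(F\) satisfies \(\|F-\langle F\rangle\|_p\lesssim\||\nabla F|\|_p\).
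- **The Hanson–Wright inequality, with a net argument [13].** If \(\Theta\) has independent rows uniform on the sphere of radius \(\sqrt d\) in \(\mathbb R^d\), and \(J\) is fixed and symmetric, then \(\|\Theta^TJ\Theta-(\operatorname{tr}J)I\|\lesssim\sqrt d\|J\|_F+d\|J\|\) with probability at least \(1-2e^{-d}\).
- **The noncommutative Rosenthal inequality [14, Theorem 2.1].** For independent centered operators in the Schatten class \(S_p\),
\[
\Big\langle\Big\|\sum Y_j\Big\|_{S_p}^p\Big\rangle^{1/p}\lesssim\Big\|\Big(\sum\langle Y_jY_j^*\rangle\Big)^{1/2}\Big\|_{S_p}+\Big\|\Big(\sum\langle Y_j^*Y_j\rangle\Big)^{1/2}\Big\|_{S_p}+\Big(\sum\langle\|Y_j\|_{S_p}^p\rangle\Big)^{1/p}.
\]
- **Decoupling [15, Theorem 3.1.1].** The \(L^p\) norm of a Banach-valued sum \(\sum_{j\ne l}F_{jl}(w_j,w_l)\) is at most a constant times that of \(\sum_{j\ne l}F_{jl}(w_j,w_l')\), where the \(w_l'\) are independent copies.

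### Proof of Lemma 1

**Hermite expansion.** Put \(r\equiv|\tilde s|^2/d\), and let \(m_n(r)\) be the Gaussian mean of \(r^{-n/2}f(\sqrt r\xi)\mathrm{He}_n(\xi)/\overline{f'}\). These functions are smooth for \(r>0\), and they and their derivatives are bounded by powers of \(r+1/r\). We have \(m_1(1)=1\) and \(m_3(1)=\gamma\), and the heat equation gives \(m_n'=m_{n+2}/2\).

Over the sources, \(r-1\) is \(O(d^{-1/2})\) in every \(L^p\). Since also \(r\ge1/d\), all negative moments of \(r\) are bounded. This controls the Taylor remainders below.

The component of \(\phi_w\) of Hermite degree \(n\) in \(w\) contributes to \(K\) the kernel
\[
K^{(n)}(s,s')=\frac d{n!}m_n(r)m_n(r')\Big(\frac{\tilde s^T\tilde s'}d\Big)^n,\qquad n\text{ odd},
\]
compressed to \(\mathcal H\). The cosine between independent \(\tilde s\) and \(\tilde s'\) is \(O(d^{-1/2})\) in every \(L^p\). Parseval's identity and the Cauchy–Schwarz inequality therefore give the Hilbert–Schmidt bound
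\[
\Big\|\sum_{n\ge m}K^{(n)}\Big\|_{HS}=O(d^{1-m/2}). \tag{6}
\]

Let \(q_k\equiv m_1(r)s_k\), so that \(K^{(1)}=\sum_{k=0}^dq_k\otimes q_k\). After centering, \(q_0\) has norm \(O(d^{-1/2})\). The other \(q_k\) are orthogonal, with \(\|q_k-s_k\|=O(d^{-1/2})\). By (6), \(K\) has \(d\) eigenvalues \(1+o(1)\), and the others are \(o(1)\).

The operator \(K\) commutes with the sign flip of each source. It thus preserves the space \(\mathcal H_i\) of functions odd in \(s_i\) and even in the other sources. Since \(q_i\in\mathcal H_i\), each \(\mathcal H_i\) carries exactly one major eigenvalue \(\lambda_i\).

**Restriction to \(\mathcal H_i\).** Put \(t_k\equiv s_ks_k'\) and \(V\equiv\sum_{k=0}^dt_k^2=d+O(\sqrt d)\), with errors in every \(L^p\) over \(s,s'\). On \(\mathcal H_i\), we may replace \((\tilde s^T\tilde s')^n\) by the average of \(\epsilon_i(\sum_{k=0}^d\epsilon_kt_k)^n\) over independent signs \(\epsilon_k\). This average is \(3t_iV-2t_i^3\) for \(n=3\), and \(15d^2t_i+O(d^{3/2})\) for \(n=5\). With (6) for \(m=7\), we obtain, in Hilbert–Schmidt norm,
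\[
K|_{\mathcal H_i}=q_i\otimes q_i+\frac{m_3(r)m_3(r')t_iV}{2d^2}-\frac{\gamma^2t_i^3}{3d^2}+\frac{m_5(1)^2t_i}{8d^2}+O(d^{-5/2}). \tag{7}
\]
This equals \((1+\gamma^2/(2d))\,q_i\otimes q_i+O(d^{-3/2})\). Hence, \(\psi_i=q_i/\|q_i\|+O(d^{-3/2})\), and \(\lambda_i\) is within \(O(d^{-3})\) of the Rayleigh quotient at \(q_i\).

**The Rayleigh quotient.** Let \(y_i\equiv s_i^2-1\), and let \(F\) be a product of the \(m_n\). Expanding in \(y_i/d\) and \(y_k/d\), and using independence, gives
\[
\mathrm E[F(r)s_i^2]=\mathrm E[F(r)]+\frac{\kappa_i+2}d\mathrm E[F'(r)]+\frac{\mathrm E[y_i^3]F''(1)}{2d^2}+O(d^{-5/2}) \tag{8}
\]
and \(\mathrm E[F(r)y_iy_k]=O(d^{-2})\) for \(k\ne i\). Also, \(\mathrm E[F(r)]=F(1)+O(1/d)\), and likewise for \(F'\).

Write \(\doteq\) for equality up to \(c+p(\kappa_i,\tau_i)/d^2+O(d^{-5/2})\). Here \(c\) and \(p\) do not depend on \(i\), and \(p\) is a polynomial of degree at most two with bounded coefficients.

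By (8) with \(F=m_1^2\), the first term of (7) contributes \(\|q_i\|^2\doteq\gamma\kappa_i/d\), and \(\|q_i\|^2=1+O(1/d)\). The third and fourth terms contribute \(\doteq0\). With \(F=m_1m_3\), the second contributes \((2d^2\|q_i\|^2)^{-1}\) times
\[
\sum_{k=0}^d\mathrm E[Fs_i^2s_k^2]^2=\sum_{k=0}^d\mathrm E[Fs_k^2]^2+2\gamma F'(1)(\kappa_i+2)+\gamma^2\big((\kappa_i+3)^2-1\big)+O(d^{-1/2}).
\]
The sum on the right is \(O(d)\) and independent of \(i\). Since \(\|q_i\|^{-2}=c'-\gamma\kappa_i/d+O(d^{-2})\), with \(c'\) independent of \(i\), this contribution is \(\doteq0\) as well. Thus, \(\lambda_i\doteq\gamma\kappa_i/d\), which proves (2). ∎

### Moments of a basis function

In this subsection, \(w_k\) denotes a coordinate of \(w\). Let \(h_i(w)\equiv(\phi_w,\psi_i)\) and \(\chi(w)\equiv d^{-1}\sum_{k=1}^d(w_k^2-1)\).

**Lemma 2** *For each \(p\), uniformly over \(i\) and unit \(\psi\in\mathcal H\),*
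\[
\|\phi_w\|=O_{L^p}(\sqrt d),\qquad(\phi_w,\psi)=O_{L^p}(1),\qquad h_i=w_i(1+\gamma\chi/2)+O_{L^p}(1/d).
\]

*Proof.* The first bound follows from polynomial growth. By (6), the part of \((\phi_w,\psi)\) of degree at least \(m\) has \(L^2\) norm \(O(d^{1/2-m/4})\). Its \(L^{2p}\) norm is \(O(\sqrt d)\), by the first bound and hypercontractivity for the lower degrees. Interpolation makes its \(L^p\) norm \(O(1/d)\) for large fixed \(m\). By hypercontractivity, it remains to prove the other two claims for \(p=2\). The second is \(\|K\|=O(1)\).

The linear part of \(h_i\) is \((q_i,\psi_i)w_i=(1+O(1/d))w_i\). The derivation of (7) shows that, on \(\mathcal H_i\), \(K^{(3)}\) has norm \(O(1/d)\) and \(\sum_{n\ge5}K^{(n)}\) has norm \(O(d^{-2})\). At a cost of \(O_{L^2}(1/d)\), we may thus drop degrees above three and replace \(\psi_i\) by \(s_i\) in the cubic part. That part becomes
\[
\frac{w_i}{2d}\sum_{k\ne i}\mathrm E[m_3s_i^2s_k^2](w_k^2-1)+\frac{\mathrm E[m_3s_i^4]}{6d}\mathrm{He}_3(w_i).
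\]
Each coefficient in the sum is \(\gamma+O(d^{-1/2})\). By orthogonality, the expression equals \(\gamma w_i\chi/2+O_{L^2}(1/d)\). ∎

### Proof of Theorem 1

**Concentration of the operator.** We first show that, for every \(\delta>0\),
\[
\theta\equiv\|T-K\|=O_P\big(\sqrt{d^{1+\delta}/N}\big). \tag{9}
\]
By Lemma 2, \(\langle\|\phi_w\|^2\phi_w\otimes\phi_w\rangle\) has norm \(O(d)\) and trace \(O(d^2)\). For weights \(0\le c_j\lesssim1/N\), the Rosenthal inequality gives
\[
\Big\|\sum_jc_j(\phi_j\otimes\phi_j-K)\Big\|=O_{L^p}\big(N_f^{1/p}\sqrt{d/N}\big). \tag{10}
\]
Taking \(c_j=G_{jj}\) handles the terms of \(T\) with \(j=l\).

After decoupling, the other terms sum to \(\sum_j\phi_j\otimes g_j\), where \(g_j\equiv\sum_{l\ne j}G_{jl}\phi_l'\). The operator \(\Gamma\equiv\sum_jg_j\otimes g_j\) is at most \(CN^{-2}\sum_l\phi_l'\otimes\phi_l'\). For large \(p\), (10) gives \(\|\Gamma\|=O_{L^p}(1/N)\), and Lemma 2 gives \(\operatorname{tr}\Gamma=O_{L^p}(d/N)\).

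Apply the Rosenthal inequality conditionally on the \(g_j\). The two variance operators are \((\operatorname{tr}\Gamma)K\) and \((\operatorname{tr}K)\Gamma\). Since \(\operatorname{tr}K\lesssim d\), \(\operatorname{rank}\Gamma\le N_f\), and \(\|g_j\|^2\le\|\Gamma\|\), all three terms obey the bound in (10). Taking \(p\) large proves (9).

**Reduction to a matrix.** Let \(U,\Psi:\mathbb R^d\to\mathcal H\) have columns \(u_k\) and \(\psi_i\), and put \(P_\perp\equiv I-\Psi\Psi^*\). With probability tending to one, the eigenvalues in \(\hat\Lambda\) lie in \([1/2,2]\). From
\[
P_\perp U\hat\Lambda=KP_\perp U+P_\perp(T-K)U
\]
and \(\|KP_\perp\|\le1/4\), we obtain \(\|P_\perp U\|\le4\theta\). The polar decomposition then gives \(\Psi^*U=Q^T+O(\theta^2)\) with \(Q\) orthogonal. Since \(\|\Psi^*TP_\perp\|\le\theta\), applying \(\Psi^*\) to \(TU=U\hat\Lambda\) yields
\[
Q^T\hat\Lambda Q=\Psi^*T\Psi+O(\theta^2). \tag{11}
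\]
The functions \(\psi_i-s_i\) are mutually orthogonal by parity. Hence, \(\|\mathrm{Cov}[u-Qs]\|\lesssim\theta^2+1/d\), which tends to zero in probability.

**Reduction to a Wishart matrix.** We have \(\Psi^*T\Psi=H^TGH\), where \(H_{ji}\equiv h_i(w_j)\), and its mean is \(\operatorname{diag}(\lambda_i)\). Let \(W\equiv\sqrt dA\), \(\chi_j\equiv\chi(w_j)\), \(b_j\equiv1+\gamma\chi_j/2\), and \(\tilde W\equiv\operatorname{diag}(b_j)W\).

For independent copies \((\alpha_j,\beta_j)\) of a centered pair, expansion of the variance gives
\[
\operatorname{Var}\Big[\sum_{j,l}G_{jl}\alpha_j\beta_l\Big]\lesssim\sigma^2\|\alpha\|_4^2\|\beta\|_4^2 .
\]
By Lemma 2, each element of \(H^TGH-\tilde W^TG\tilde W\) therefore has standard deviation \(O(\sigma/d)\). This matrix is within \(O_P(\sigma)\) of its mean in Frobenius norm.

Next, write \(W=\operatorname{diag}(\ell_j)\Theta\) with \(\ell_j\equiv\sqrt{1+\chi_j}\). The rows of \(\Theta\) are uniform on the sphere and independent of the \(\chi_j\). Then
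\[
\tilde W^TG\tilde W-W^TGW=\Theta^TJ\Theta,\qquad J_{jl}\equiv G_{jl}\ell_j\ell_l(b_jb_l-1).
\]
Here \(\langle\|J\|_F^2\rangle\lesssim\sigma^2/d\) and \(\operatorname{Var}[\operatorname{tr}J]\lesssim\sigma^2\). With probability tending to one, \(\max_j|\chi_j|\le1\), so that \(\|J\|\lesssim1/N\). By the Hanson–Wright bound, \(\Theta^TJ\Theta\) is within \(O_P(\sigma+d/N)\) of its mean. Together with (9) and (11), this proves
\[
Q^T\hat\Lambda Q=\operatorname{diag}(\lambda_i)+Z+O_P(\sigma+d^{1+\delta}/N),\qquad Z\equiv W^TGW-I. \tag{12}
\]

**Gaussian coupling.** Expose the columns \(W_1,\dots,W_d\) in order. Put \(V_k\equiv G(W_1,\dots,W_{k-1})\) and \(C_k\equiv V_k^TV_k\). The latter is almost surely invertible, because \(\operatorname{rank}G\ge N>d\). Define
\[
(X_{kl})_{l<k}\equiv C_k^{-1/2}V_k^TW_k .
\]
Given the past, this is a unit Gaussian vector. Since \((Z_{kl})_{l<k}=V_k^TW_k\),
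\[
\sum_{l<k}\langle(Z_{kl}-\sigma X_{kl})^2\rangle\le\sigma^{-2}\langle\|C_k-\sigma^2I\|_F^2\rangle\lesssim\sigma^{-2}d^2\operatorname{tr}G^4\lesssim d^2/N^2 .
\]

For the diagonal, obtain \(W_k'\) by independently resampling the projection of \(W_k\) onto the range of \(V_k\). It is a unit Gaussian vector, independent of the past and of \((X_{kl})_{l<k}\). Set \(Z_{kk}'\equiv W_k'^TGW_k'-1\). Given the past, \(Z_{kk}-Z_{kk}'\) is a centered Gaussian quadratic form of rank \(O(d)\) and norm \(O(1/N)\). It is therefore \(O_{L^2}(\sqrt d/N)\).

Let \(X_{kk}\) be the quantile transform of \(Z_{kk}'\) to \(\mathcal N[0,2]\). The Berry–Esseen bound in Wasserstein distance gives \(\langle|Z_{kk}'-\sigma X_{kk}|\rangle\lesssim\operatorname{tr}G^3/\operatorname{tr}G^2\lesssim1/N\). Thus, \(X\) is a GOE matrix and
\[
\|Z-\sigma X\|_F=O_P(d^{3/2}/N). \tag{13}
\]
Equations (12) and (13), with \(\delta=1/2\), prove (3). ∎

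### Resolvent estimates

Let \(D=\operatorname{diag}(D_k)\) be any real diagonal matrix and \(X\) a GOE matrix. For \(z=t+\mathrm i\eta\), define
\[
R\equiv(D+X-z)^{-1},\qquad\omega\equiv z+\langle\operatorname{tr}R\rangle,\qquad Y\equiv\operatorname{Im}\omega\ge\eta .
\]

**Lemma 3** *For \(\eta\ge1\), with constants independent of \(D\), \(d\), and \(z\),*
\[
(D_k-\omega)R_{kk}=1+O_{L^p}(1/\eta), \tag{14}
\]
\[
1-\eta/Y=(1+O(1/\eta))\sum_k|D_k-\omega|^{-2}, \tag{15}
\]
\[
\big|\langle R_{kk}\rangle-(D_k-\omega)^{-1}\big|\lesssim(Y/\eta)^{3/2}|D_k-\omega|^{-3}. \tag{16}
\]

*Proof.* We use the identity \(\sum_l|R_{kl}|^2=\operatorname{Im}R_{kk}/\eta\). It bounds the squared gradient of \(\operatorname{tr}R\) by \(C\operatorname{Im}\operatorname{tr}R/\eta^3\). By the Poincaré inequality, \(v\equiv\|\operatorname{tr}R-\langle\operatorname{tr}R\rangle\|_p\) satisfies \(v^2\lesssim(Y+v)/\eta^3\). Hence, \(v\lesssim\sqrt{Y/\eta^3}\).

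Let \(R^{(k)}\) be the resolvent with row and column \(k\) removed, and let \(x_k\) be the removed off-diagonal column. The Schur formula gives \(1/R_{kk}=D_k-\omega-\zeta_k\), where
\[
\zeta_k\equiv-X_{kk}+(x_k^TR^{(k)}x_k-\operatorname{tr}R^{(k)})+(\operatorname{tr}R^{(k)}-\langle\operatorname{tr}R\rangle).
\]
Interlacing gives \(|\operatorname{tr}R-\operatorname{tr}R^{(k)}|\lesssim1/\eta\). The centered quadratic form has conditional \(L^p\) norm at most \(C(\operatorname{Im}\operatorname{tr}R^{(k)}/\eta)^{1/2}\). Therefore, \(\|\zeta_k\|_p\lesssim\sqrt{Y/\eta}\).

If \(|\zeta_k|\le Y/2\), then \(|R_{kk}|\le2/Y\). Otherwise, \(|R_{kk}|\le1/\eta\le2|\zeta_k|/(Y\eta)\). Thus, \(\|\zeta_kR_{kk}\|_p\lesssim1/\eta\), which is (14). It follows that
\[
\operatorname{Im}R_{kk}=|R_{kk}|^2(Y+\operatorname{Im}\zeta_k)=\frac Y{|D_k-\omega|^2}\big(1+O_{L^p}(1/\eta)\big). \tag{17}
\]
Summing the means proves (15).

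Finally, Gaussian integration by parts gives
\[
(D_k-\omega)\langle R_{kk}\rangle=1+\langle(R^2)_{kk}\rangle+\big\langle(\operatorname{tr}R-\langle\operatorname{tr}R\rangle)R_{kk}\big\rangle .
\]
Both \(|(R^2)_{kk}|\) and \(|\nabla R_{kk}|\) are at most \(C\operatorname{Im}R_{kk}/\eta\). The Poincaré inequality, (17), and the bound on \(v\) yield (16). ∎

### Proof of Theorem 2

By Theorem 1, \(\mathrm E[u_ks_i]=Q_{ki}+o_P(1)\) uniformly. We may therefore replace \(\rho_i\) by \(\max_kQ_{ki}^2\).

**Absence of separation.** For identically distributed sources or linear \(f\), all \(\lambda_i\) coincide. If \(N\ll d^3\), their spread is \(O(1/d)=o(\sigma\sqrt d)\). In each case, (12) with small \(\delta\) gives
\[
Q^T\hat\Lambda Q=\lambda_1I+\sigma\sqrt d\,(\hat Z+o_P(1)),\qquad\hat Z\equiv Z/(\sigma\sqrt d).
\]
Fix \(\varepsilon>0\). Each row of \(Q\) lies within \(o_P(1)\), uniformly, of the spectral subspace of \(\hat Z\) for some interval of length \(\varepsilon\).

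By (13) and the Hoffman–Wielandt inequality, the empirical spectrum of \(\hat Z\) converges to the semicircle law. Choose finitely many intervals, two of them unbounded, each of semicircle mass \(O(\varepsilon)\), such that every interval of length \(\varepsilon\) lies in one of them. With probability tending to one, their spectral projectors have rank \(O(\varepsilon d)\).

The law of \(\hat Z\) is orthogonally invariant. Concentration on the sphere therefore bounds all diagonal elements of these projectors by \(O(\varepsilon)+o_P(1)\). Letting \(\varepsilon\to0\) proves (b).

**Setup for the remaining claims.** Passing to subsequences, we may assume either \(N\ll d^3\) or \(N\gtrsim d^3\). In the first case, \(L_i\gtrsim d^3/N\to\infty\), so (b) implies (a) and (c).

In the second case, the rows of \(Q\) are eigenvectors of \(D+X+\mathcal E\), where \(D_k\equiv\sqrt N\lambda_k\) and \(\|\mathcal E\|=O_P(1)\). Let \(\mu_i\) be the eigenvalue whose eigenvector attains \(\rho_i\). The perturbation changes the resolvent by at most \(\|\mathcal E\|/\eta^2\), so
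\[
\eta|R_{ii}(t+\mathrm i\eta)|\ge\frac{\rho_i\eta^2}{(t-\mu_i)^2+\eta^2}-\frac{\|\mathcal E\|}\eta . \tag{18}
\]
Below, \(\eta\) is a large constant, and we let \(d\to\infty\) before \(\eta\to\infty\).

**The number of separated sources.** With probability close to one, \(\|\mathcal E\|\le\varepsilon\eta/4\) and \(\|X\|\le3\sqrt d\). The intervals \([\mu_i-\eta,\mu_i+\eta]\) then lie in a deterministic interval \(\mathcal I\) of length \(O(\sqrt N/d)\). By (18), each source with \(\rho_i\ge\varepsilon\) contributes at least \(\varepsilon^2/(8\eta)\) to
\[
\int_{\mathcal I}\sum_i|R_{ii}|^2\,dt .
\]
By (14) and (15), the integrand has mean \(O(1)\). Markov's inequality proves (c).

**Upper bound on the correlation.** For (a), shift \(D\) so that \(D_i=0\). Then \(L_i=\sum_{k\ne i}D_k^{-2}\) and \(\min_{k\ne i}|D_k|\to\infty\). Pass to a subsequence with \(L_i\to L\in[0,\infty]\), and put \(b\equiv(1-L)_+\).

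Fix \(\varepsilon\in(0,1)\). Wherever \(\eta/|\omega|\ge\varepsilon\), the value \(\omega\) is bounded, so the sum in (15) is at least \((1-o(1))L_i\). Since \(\eta/|\omega|\le\eta/Y\), we obtain \(\sup_t\eta/|\omega|\le b+\varepsilon\) for large \(\eta\) and \(d\).

The function \(-1/\omega(z)\) preserves the upper half-plane and is asymptotic to \(-1/z\) at \(\mathrm i\infty\). It is thus the Stieltjes transform of a probability measure, which implies \(\int\eta|\omega|^{-2}dt\le\pi\). By (14),
\[
\Big\langle\frac1\eta\int(\eta|R_{ii}|)^p\,dt\Big\rangle\le\pi(1+C_p/\eta)^p(b+\varepsilon)^{p-2}.
\]
If \(\rho_i\ge b+4\varepsilon\) and \(\|\mathcal E\|\le\varepsilon\eta\), then (18) makes the quantity inside the average at least \(2\varepsilon(b+2\varepsilon)^p\). Apply Markov's inequality, and let \(d\), \(\eta\), and \(p\) tend to infinity in that order. This gives \(\rho_i\le b+o_P(1)\).

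**Lower bound on the correlation.** Suppose \(b>0\). Constants may now depend on \(b\). Since \(\omega-z\) is continuous and bounded on horizontal lines, we can choose \(t\) with \(\operatorname{Re}\omega(t+\mathrm i\eta)=0\). There the sum in (15) is at most \(L_i+\eta^{-2}\), so \(|\omega|\lesssim\eta\). The Schwarz–Pick lemma gives the same bound at \(t+2\mathrm i\eta\).

At these two points, sum (16) over \(k\). Using \(\sum_{k\ne i}|D_k|^{-3}\to0\), we find for large \(d\)
\[
b\,\omega=z+\sum_{k\ne i}\frac1{D_k}-\frac1\omega+O(\eta^{-3}).
\]
The real part at \(t+\mathrm i\eta\) shows that \(t+\sum_{k\ne i}1/D_k=O(\eta^{-3})\). Solving for \(\omega\) then gives
\[
\omega(t+\mathrm iy)=\frac{\mathrm iy}b+\frac{\mathrm i}y+O(\eta^{-3}),\qquad y\in\{\eta,2\eta\}. \tag{19}
\]

Let \(M\equiv D+X-t\), and let \(\nu\) be its spectral measure at the \(i\)-th coordinate vector. Equations (14) and (19) give, for both values of \(y\),
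\[
\int\frac{y^2}{x^2+y^2}\,d\nu(x)=b+O_{L^2}(1/\eta).
\]
The difference of the two integrands is nonnegative. For \(|x|>\eta^{3/4}\), it is at least \(\tfrac35\eta^{-1/2}\) times the integrand with \(y=\eta\). Hence,
\[
\nu([-\eta^{3/4},\eta^{3/4}])=b+O_{L^2}(\eta^{-1/2}). \tag{20}
\]

It remains to show that one eigenvalue carries this mass. By (19) and the definition of \(\omega\),
\[
\langle\operatorname{tr}(M^2+y^2)^{-1}\rangle=1/b-1+y^{-2}+O(\eta^{-4}).
\]
Subtracting the two cases yields
\[
\langle\operatorname{tr}F(M)\rangle=1+O(\eta^{-2}),\qquad F(x)\equiv\frac{4\eta^4}{(x^2+\eta^2)(x^2+4\eta^2)} .
\]
By (20), with probability \(1-O(1/\eta)\) there is an eigenvalue in \([-\eta^{3/4},\eta^{3/4}]\). It contributes \(1-O(\eta^{-1/2})\) to this trace. Since \(F\ge0\) everywhere and \(F\ge2/5\) on \([-\eta,\eta]\), the probability of a second eigenvalue in \([-\eta,\eta]\) is \(O(\eta^{-1/2})\).

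Outside these exceptional events, the eigenvalue is isolated by a gap of at least \(\eta/2\), and the squared \(i\)-th coordinate of its eigenvector equals (20). By the Davis–Kahan theorem, adding \(\mathcal E\) changes that eigenvector by \(O(\|\mathcal E\|/\eta)\). Letting \(\eta\to\infty\) gives \(\rho_i\ge b-o_P(1)\), and proves (a). ∎

### Proof of the Corollary

For (a), equation (2) gives \(\lambda_i-\lambda_k=(1+o(1))\gamma(\kappa_i-\kappa_k)/d\) uniformly in \(k\). Along subsequences with \(N\gtrsim d^3\), Theorem 2(a) applies. Along those with \(N\ll d^3\), both sides of (4) tend to zero.

For (b), equations (2) and (5) give \(|\lambda_i-\lambda_k|\gtrsim d^{-1}\min(1,|i-k|/n)\). Thus, \(L_i\lesssim d^2(d+n^2)/N\to0\) uniformly for \(i\le n\). This implies the gap condition of Theorem 2(a), which we apply to the index minimizing \(\langle\rho_i\rangle\).

When \(n=d\), Bessel's inequality shows that sources with \(\rho_i>1/2\) have distinct best components. Match them with the appropriate signs, at squared error \(2-2\sqrt{\rho_i}\) each. The remaining \(o_P(d)\) sources can be matched arbitrarily, at squared error at most 4 each.

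For (c), pass to subsequences with \(n^2\le d\) or \(n^2>d\). In the first case, \(N\ll d^3\) and Theorem 2(b) applies. In the second, \(\sqrt N/d\ll n\) and Theorem 2(c) applies. ∎
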